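# CLONED AND STILL ACCOUNTED: THE PRICE OF LIVE CLONING IN WINDOWED DP-SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DP-ATTEST ties a DP-SGD guarantee to the executed run while contacting a trusted register once per window of $k$ steps. For $k>1$, its main proposition assumes that the host cannot clone a live instance. Its privacy corollaries also need either a fixed, non-interleaved schedule or the refusal of repeated samples. We give a different protocol that needs none of these conditions, in an ideal model with sealed randomness and unforgeable tickets. Its data plane is stateless, its register is a bounded counter, and an honest adaptive trainer sees exactly the law of $T$ steps of DP-SGD.

Let $\Gamma$ be the factorisation norm of the clipped per-example gradients. With full batches, everything a cloning host can collect costs at most $T_\Gamma=T+(k-1)(\Gamma^2-1)$ steps. Thus $O(\Gamma^2)$ counter accesses give constant-factor overhead at any run length. With Poisson batches of rate $q$ and noise multiplier $\sigma\ge3\Gamma^2$, the same holds up to a factor $1+3s$, where $s=(\Gamma^2/\sigma)^{2/3}$, at integer Rényi orders up to $\Gamma/s$.

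Conversely, consider any protocol that reproduces DP-SGD exactly and schedules its $T/k$ register contacts from the queries alone. Cloning forces a $\chi^2$-divergence of at least $q^2T_\Gamma/(3\sigma^2)$. For fixed windows the factor 3 disappears if some query saturates the clipping norm for every record. The norm $\Gamma$ has a dimension-free bound for bounded least squares, and for logistic regression with unit-norm features on a ball of radius below $\pi$. We have no useful bound for general networks.

## 1 INTRODUCTION

A host that runs confidential training can stop, restore and copy the machine that holds the data. DP-ATTEST (Anonymous, 2026) addresses this by charging steps of DP-SGD (Abadi et al., 2016) before they run. It reserves $k$ steps at a time against an external register and counts them down in memory. Proposition 1 of that paper shows that the durable charge covers every released output. Its Corollaries 1 and 2 derive privacy when the schedule is fixed and non-interleaved, or when repeated samples are refused.

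**The gap.** A count held in memory is copied with the memory. Condition (vii) of that proposition therefore excludes live cloning inside a window, and the only alternative offered is $k=1$. That means one register operation per answer, as in ELEPHANTDP (Jin et al., 2024). Windows have a second drawback: each restart forfeits the steps that were reserved but not used.

Known tools give an expensive remedy. At each step one can privatise the whole gradient function with correlated Gaussian noise (Hall et al., 2013; Nikolov & Tang, 2023), so that clones only evaluate a function already paid for. With full batches, $T$ such steps cost $T\Gamma^2$ ordinary steps, where $\Gamma\ge1$ is a factorisation norm. Since this noise is essentially optimal for a single unbiased release, one might expect the factor $\Gamma^2$ to recur at every step that is exposed to cloning.

**Our approach.** We show that it need be paid for only one window. Our protocol, DP-RESERVE, keeps a reserve of $k-1$ noisy gradient functions. An honest trainer evaluates each of them at one point per window. At the next register contact, the protocol replaces only the noise that this evaluation exposed. The replacement costs one ordinary step, and it makes the whole noise function independent of the honest trainer's past. Our contributions are:

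- **A guarantee under live cloning.** The host may clone, rewind, repeat and interleave adaptively. With full batches the cost is $T+(k-1)(\Gamma^2-1)$ steps, and a crash of the plane forfeits nothing (Theorem 1).
- **An extension to Poisson batches.** At large noise the same cost holds up to a factor tending to one, with the exact DP-SGD law (Theorem 1). At smaller noise it holds after enlarging the batches (Corollary 1).
- **A lower bound.** Among protocols with the exact DP-SGD law and query-determined contacts, this cost is optimal to first order within a factor 3, for every gradient family. The constant is sharp for fixed windows and families with a saturating query (Theorem 2).

Section 2 fixes the model, and Section 3 gives the protocol and its guarantee. Section 4 gives the lower bound and evaluates $\Gamma$. Section 5 covers prior work and limitations. All proofs are in Appendix A.

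## 2 BACKGROUND AND THREAT MODEL

**The mechanism.** Let $\mathcal X$ be a finite universe of records and $\mathcal U$ a finite set of queries, such as the representable parameter vectors in a ball. Record $x$ has clipped gradient $g_x(u)\in\mathbb R^d$ at query $u$. We scale so that $\max_{x,u}\|g_x(u)\|=1$. Neighbouring datasets differ by adding or removing one record. On a dataset $D$, the *DP-SGD oracle* answers $u$ with

$$\sum_{x\in B}g_x(u)+\mathcal N(0,\sigma^2I_d).$$

The batch $B$ contains each record of $D$ independently with probability $q\in(0,1]$. Batch and noise are fresh at every step.

**The price of a step.** Write $D_\alpha$ for Rényi divergence, so that $D_2=\log(1+\chi^2)$. The usual charge for one step (Mironov et al., 2019) is

$$\rho_\alpha(q,\sigma)=D_\alpha\big((1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2)\,\big\|\,\mathcal N(0,\sigma^2)\big).$$

We use post-processing and two published composition results.

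- If the $i$-th of a sequence of adaptively chosen releases has order-$\alpha$ divergence at most a fixed $\epsilon_i$ for every history, the sequence has divergence at most $\sum_i\epsilon_i$ (Mironov, 2017).
- Adaptively chosen Gaussian releases with fixed sensitivity bounds $\Delta_i$ and noise scale $\tau$ are together $\mu$-Gaussian differentially private ($\mu$-GDP), with $\mu^2=\sum_i\Delta_i^2/\tau^2$. This implies $D_\alpha\le\alpha\mu^2/2$ for all $\alpha>1$ (Dong et al., 2022).

**The factorisation norm.** A *factorisation* of $g$ consists of a Hilbert space $H$, vectors $h_x\in H$ and linear maps $A_u:H\to\mathbb R^d$ with

$$g_x(u)=A_uh_x,\qquad \|A_u\|_{\rm op}\le1 .$$

Let $\Gamma$ be the infimum of $\max_x\|h_x\|$ over factorisations. For $d=1$ this is the $\gamma_2$ norm. It depends on the model and the universe, and not on $D$.

Taking $h_x=(g_x(u))_{u\in\mathcal U}$ shows that $1\le\Gamma^2\le|\mathcal U|$. We may restrict $H$ to the span of the $h_x$, so the infimum is attained in finite dimension by compactness. Fix an optimal factorisation. After replacing $A_u$ by $[A_u,\ (I-A_uA_u^\top)^{1/2}]$ and $h_x$ by $(h_x,0)$, we have

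$$A_uA_u^\top=I_d\quad\text{for every }u. \tag{1}$$

**Trust assumptions.** Like the privacy corollaries of DP-ATTEST, our guarantee concerns an ideal experiment.

- **(H1) Counter.** An external counter serves at most $W$ requests for the run. It answers the $w$-th request with an unforgeable *ticket* containing $w$ and that request. It cannot be rewound.
- **(H2) Custody.** Only the *data plane* holds $D$, and it runs the specified code. The host sees its answers, but not its memory or any side channel.
- **(H3) Randomness.** The run's randomness is drawn once, with the exact distributions specified below. It is sealed to the plane and shared by all copies of the plane.

**Attacker.** The host controls the trainer, the storage and the network. It may crash, restore or copy the plane at any moment, including its live memory. It may make any finite number of calls, chosen adaptively and in any order. We write $\mathrm{view}(D)$ for everything it sees.

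## 3 DP-RESERVE

DP-ATTEST bounds the number of distinct outputs and charges for each. A cloning host can obtain an answer to every query that the plane is prepared to serve. We therefore bound the information in all of those answers together.

### 3.1 THE PLANE AS A STATELESS FUNCTION

Fix a window length $k$, a run length $T=Wk$ and a parameter $s\in[0,1)$. Split the noise variance into $\sigma_1^2=(1-s)\sigma^2$ and $\sigma_2^2=s\sigma^2$.

**Sealed randomness.** The plane holds standard Gaussian vectors $Z_2,\dots,Z_k\in H$, called the *initial reserve*. For each $w\le W$ and $j\le k$ it also holds a Poisson batch $B_{w,j}$ and standard Gaussian vectors $\xi_{w,j}\in\mathbb R^d$ and $\zeta_{w,j}\in H$. All of these are independent.

**Tickets.** A request has the form $(p;\bar u_1,\dots,\bar u_k)$.

- The number $p$ names a parent ticket, and $p=0$ means that there is none.
- The query $\bar u_1$ opens the new window.
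- The queries $\bar u_2,\dots,\bar u_k$ are those the trainer says it asked at positions $2,\dots,k$ of the parent window.

The plane accepts ticket $w$ if $p<w$ and, when $p>0$, it is also shown an acceptable ticket $p$. It does not check that the declaration is true. A ticket may have several children.

**Refreshing the reserve.** For an accepted ticket $w$, put $Z_{w,1}=A_{\bar u_1}^\top\xi_{w,1}$. For $j\ge2$, put $Z_{w,j}=Z_j$ if $p=0$, and otherwise

$$Z_{w,j}=Z_{p,j}+A_{\bar u_j}^\top\big(\xi_{w,j}-A_{\bar u_j}Z_{p,j}\big). \tag{2}$$

This replaces the component of the reserve seen by the declared query and keeps its orthogonal complement.

**Answers.** Given ticket $w$, position $j$ and query $u$, the plane returns

$$Y_{w,j}(u)=\sum_{x\in B_{w,j}}g_x(u)+A_u\big(\sigma_1Z_{w,j}+\sigma_2\zeta_{w,j}\big). \tag{3}$$

Position 1 is served only at $u=\bar u_1$. Every other position is served at any query, any number of times. The plane computes gradients only on the batch, and it never needs the vectors $h_x$.

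**The honest trainer.** An *honest* trainer obtains tickets $1,\dots,W$ in turn, with $p=w-1$. It asks one query at each position, in order, and declares its queries truthfully. It may choose them by any adaptive, randomised rule, which the plane need not know.

### 3.2 THE GUARANTEE

Define

$$T_\Gamma=T+(k-1)(\Gamma^2-1),\qquad \mu^2=\frac{q^2T_\Gamma}{\sigma^2}.$$

**Theorem 1 (cloning is paid for once).** *Assume (H1)–(H3).*

*(a) For every $q$, $\sigma$ and $s$, an honest trainer's queries and answers have the same joint law as in $T$ steps with the DP-SGD oracle. Crashes and restores of the plane change no answer and use no ticket.*

*(b) If $q=1$ and $s=0$, the view of every host is $\mu$-GDP.*

*(c) Let $s\in(0,1)$ and $v=\Gamma^2/(s\sigma^2)$. For every host, every integer $\alpha\ge2$ and neighbours $D,D'$ in either order,*

$$D_\alpha\big(\mathrm{view}(D')\,\|\,\mathrm{view}(D)\big)\le\frac{\alpha\mu^2}{2(1-s)}+\frac\alpha4\,Tq^2v^2e^{\alpha^2v/2}. \tag{4}$$

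*In particular, if $\sigma\ge3\Gamma^2$, $s=(\Gamma^2/\sigma)^{2/3}$ and $\alpha\le\Gamma/s$, the divergence is at most*

$$(1+3s)\,\frac{\alpha\mu^2}{2}\ \le\ (1+3s)\,T_\Gamma\,\rho_\alpha(q,\sigma). \tag{5}$$

An optimal factorisation is not required. The proof uses only $\|g_x(u)\|\le1$, $\|h_x\|\le\Gamma$, $\Gamma\ge1$ and (1).

Since $T_\Gamma\le T\big(1+(\Gamma^2-1)/W\big)$, any $W\ge(\Gamma^2-1)/\eta$ gives $T_\Gamma\le(1+\eta)T$. This number of counter accesses does not grow with $T$.

When $\sigma$ is too small for (5), larger batches recover the bound.

**Corollary 1 (every noise level, with larger batches).** *Assume (H1)–(H3). Fix $q$, $\sigma$, an integer $\alpha\ge2$ and $\eta\in(0,1]$, and set*

$$m=\min\Big\{\frac1q,\ \max\Big\{1,\ \frac{\Gamma^2}{\sigma}\max\{\alpha,3/\eta\}^{3/2}\Big\}\Big\}.$$

*Run the protocol with parameters $(mq,m\sigma)$ and divide its answers by $m$. Take $s=0$ if $mq=1$, and $s=(\Gamma^2/(m\sigma))^{2/3}$ otherwise. Then each honest answer has the conditional mean of the $(q,\sigma)$ oracle and no larger conditional covariance. Every host's view has order-$\alpha$ divergence at most $(1+\eta)T_\Gamma\,\rho_\alpha(q,\sigma)$.*

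Table 1: Premises and prices of the two protocols.

| | DP-ATTEST | DP-RESERVE |
|---|---|---|
| Live cloning with $k>1$ | excluded by condition (vii) | allowed |
| Register | compare-and-swap on a generation, digest and frontier | bounded counter that authenticates requests |
| Schedule needed for privacy | fixed and non-interleaved, or repeats refused | arbitrary |
| New query on a used batch | unamplified charge, or refused | no further charge at positions $2,\dots,k$ |
| Restart of the trusted component | forfeits the rest of the window | forfeits nothing |
| Cost of $T$ steps | $T$ steps, if no batch repeats | $T_\Gamma$ steps for $q=1$; bound (4) or (5) for $q<1$ |

## 4 EVALUATION

Our evaluation is analytic. We first compare $T_\Gamma$ with what other protocols can achieve, and then bound $\Gamma$.

### 4.1 CAN ANOTHER PROTOCOL PAY LESS?

Consider any machine that holds $D$ and answers $T$ queries in turn. It may contact an external service with arbitrary state that cannot be rewound. Contacts made during setup are free. We impose two conditions.

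- The machine is **exact**: for every fixed query sequence, the answers of an undisturbed run have the law of the DP-SGD oracle.
- Its contacts are **query-determined**: whether it contacts the service in step $t$ is a fixed function of $u_1,\dots,u_t$.

The host may copy the machine between steps. A copy that makes no contact behaves, jointly with the common prefix, as an undisturbed run would. We assume nothing about the joint law of different copies, which may be non-Gaussian and may depend on $D$.

DP-RESERVE belongs to this class, as does the idealised gradient plane of DP-ATTEST together with its accountant. Neither makes a contact in its last $k-1$ steps. Call a query $u^\star$ *saturating* if $\|g_x(u^\star)\|=1$ for all $x$. With normalised gradients, every query is saturating.

**Theorem 2 (the additive term is necessary).** *For every exact protocol with query-determined contacts, the following hold.*

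*(a) Suppose it makes contact in at most $W$ steps on every query sequence. Then some host and some record $x$ satisfy*

$$\chi^2\big(\mathrm{view}(\{x\})\,\|\,\mathrm{view}(\emptyset)\big)\ \ge\ \frac{q^2}{\sigma^2}\max\Big\{T,\ \Big\lfloor\frac{T}{W+1}\Big\rfloor\Gamma^2\Big\}.$$

*When $T=Wk$, the right side is at least $\mu^2/3$.*

*(b) Suppose it never makes contact in the last $k-1$ steps, and a saturating query exists. Then some host and some record give $\chi^2\ge\mu^2$.*

In the setting of part (b), the best achievable worst-case order-two divergence $D_2^\star$ therefore satisfies

$$\log(1+\mu^2)\ \le\ D_2^\star\ \le\ \begin{cases}\mu^2,& q=1,\\ (1+3s)\mu^2,&\sigma\ge3\Gamma^2,\end{cases}$$

with $s$ as in (5). For full batches and $\mu\le0.3$, the two sides differ by less than 5%.

Part (a) also bounds the number of contacts. A protocol with $\chi^2\le Kq^2T/\sigma^2$ against every host needs $W\ge\min\{T,\ \Gamma^2/(2K)-1\}$. For full batches and bounded $T/\sigma^2$, constant-factor overhead in this class thus takes $\Theta(\min\{T,\Gamma^2\})$ contacts, up to an additive constant.

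### 4.2 WHAT THE DEFENCE COSTS FOR PARTICULAR MODELS

**Proposition 1 (values of the norm).**

*(a) If every coordinate of every $g_x$ lies in one $r$-dimensional space of functions on $\mathcal U$, then $\Gamma^2\le r$.*

*(b) Suppose $\mathcal U$ lies in the ball of radius $R$ in $\mathbb R^d$, and*

$$g_x(u)=C^{-1}\sum_{i\ge0}c_{x,i}\langle a_x,u\rangle^i\,a_x,\qquad \|a_x\|\le1,\quad |c_{x,i}|\le c_i .$$

*Then there is a factorisation with $\max_x\|h_x\|\le C^{-1}\sum_ic_iR^i$, in every dimension $d$.*

*(c) If $\mathcal X=\{\pm1\}^r$, $\mathcal U=\{1,\dots,r\}$ and $g_x(u)=x_u$, then $\Gamma^2=r$.*

**Least squares.** With features of norm at most 1, labels in $[-1,1]$ and clipping norm $C=R+1$, part (b) allows $\Gamma=1$. The additive term vanishes.

**Logistic regression.** Absorb the label into $a_x$. The gradient is then $\frac12\big(\tanh(\langle a_x,u\rangle/2)-1\big)a_x$, and its norm is at most $C=1/(1+e^{-R})$. For $R<\pi$, part (b) allows

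$$\Gamma=\tfrac12\,(1+e^{-R})\big(1+\tan(R/2)\big).$$

At $R=2$ this gives $\Gamma^2<2.11$. A full-batch run with $T=27{,}400$ and $k=100$ then uses 274 counter accesses and is charged fewer than 110 extra steps, about 0.4%. Privatising a new function at every step with the same factorisation would more than double the charge.

**Unstructured gradients.** In part (c), take $r>KT$. By Theorem 2(a), a protocol with $\chi^2\le Kq^2T/\sigma^2$ must make contact at every step of some query sequence. Some dependence on the gradient family is therefore unavoidable when condition (vii) is dropped.

## 5 DISCUSSION

**What the findings mean.** A cloning host learns the whole reserve in the first window. Showing it most of that reserve again in later windows reveals nothing further. The honest trainer has seen only the components along its own queries, and those are the components that (2) replaces. The same noise is therefore already paid for in the host's view and still fresh in the trainer's.

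Sampling needs one more idea, because a new batch changes the gradient function everywhere. We write a batch sum as its mean plus a centred fluctuation. The reserve protects the mean. A small amount of fresh noise protects the fluctuation, whose privacy cost has no first-order term.

**Relation to prior work.** The closest work is DP-ATTEST, from which we take the gradient plane, the windows and the question. ELEPHANTDP (Jin et al., 2024) updates a continuity service for each query, and MammothDP (Kirschte et al., 2026) gives rollback protection for private boosted trees. Ge et al. (2026) keep the weights and optimiser state inside the trusted component. Our trainer stays outside it and may follow any rule. Concurrent composition (Lyu, 2022; Haney et al., 2023) handles interleaving among mechanisms that keep their state. Dwork et al. (2012) show that stateless mechanisms can answer far fewer counting queries than stateful ones. Our bounds concern the intermediate case of a limited number of accesses to trusted state.

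Several ingredients are borrowed.

- Noise shaped by a factorisation comes from the matrix and factorisation mechanisms (Li et al., 2015; Edmonds et al., 2020) and from private function release (Hall et al., 2013). Nikolov et al. (2026) and Nikolov & Tang (2026) extend factorisation to online and adaptive queries with a stateful curator.
- Update (2) is Matheron's rule for conditioning a Gaussian process (see Wilson et al., 2021), applied to a freshly drawn value. Xiao et al. (2022) use a related split of Gaussian mechanisms into common and residual parts.
- Counters that authenticate a message appear in TrInc (Levin et al., 2009). Answering deterministically from fixed secret randomness is standard in resettable cryptography (Canetti et al., 2000).
- For one release, our lower bound is the Hammersley–Chapman–Robbins argument that Nikolov & Tang (2023) use for unbiased mechanisms.
- Proposition 1 applies the theorem of Kiefer & Wolfowitz (1960) and the tensor construction of Krivine (1979).

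To our knowledge, the new parts are the reuse of the reserve across windows, its extension to sampled batches, and the resulting two-sided trade-off between contacts and privacy.

**Threats to validity.** *Construct:* Theorem 1 concerns a new protocol in an ideal model, and does not apply to DP-ATTEST unchanged. We have not implemented it. A ticket lost in transit wastes one window.

*External:* Evaluating $A_u$ can be expensive, because $H$ can be much larger than $\mathbb R^d$. We have no useful bound on $\Gamma$ for ReLU networks or for active hard clipping. The factor $1+3s$ approaches one slowly, and near $\sigma=1$ a near-optimal price requires the larger batches of Corollary 1.

*Conclusion:* Theorem 2 bounds $D_2$, and hence all higher Rényi orders. It is not a lower bound for a single $(\varepsilon,\delta)$ pair. It does not cover approximate versions of DP-SGD, or contacts that depend on the data or on private coins.

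## 6 CONCLUSION

Windowed accounting can tolerate a host that clones the live data plane. With full batches the price is one additive charge of $(k-1)(\Gamma^2-1)$ steps, and with Poisson batches at large noise it is nearly the same. Among exact protocols with query-determined contacts, the total cost is optimal to first order up to a constant factor. It remains open whether an additive charge polynomial in $\Gamma$ is possible at small $\sigma$ without changing the batch size.

## A PROOFS

### A.1 TWO SCALAR ESTIMATES

**Lemma 1 (centred sampling has second-order cost).** *Let $J=I-q$ with $I\sim\mathrm{Bernoulli}(q)$, and let $v>0$. Let $P=\mathcal N(0,1)$, and let $Q$ be the law of $\sqrt v\,J$ plus an independent standard Gaussian. For every integer $\alpha\ge2$,*

$$\max\{D_\alpha(Q\|P),\,D_\alpha(P\|Q)\}\le\frac\alpha4\,q^2v^2e^{\alpha^2v/2}.$$

*Proof.* The likelihood ratio is $L(z)=\mathbb E_J\exp(\sqrt v\,Jz-vJ^2/2)$. Take independent copies $J_1,\dots,J_\alpha$ of $J$, and put $S=\sum_{i<i'}J_iJ_{i'}$ and $b=\binom\alpha2$. Integrating over $z$ gives $\mathbb E_PL^\alpha=\mathbb Ee^{vS}$.

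The $J_i$ are centred and $|J_i|\le1$. Hence $\mathbb ES=0$, $\mathbb ES^2=bq^2(1-q)^2$ and $|S|\le b$. The inequality $e^y\le1+y+\frac12y^2e^{|y|}$ now gives

$$\mathbb E_PL^\alpha\le1+\tfrac12\,b\,q^2v^2e^{bv}. \tag{6}$$

Take logarithms and divide by $\alpha-1$. Since $b\le\alpha^2/2$, this proves the bound on $D_\alpha(Q\|P)$.

For the other direction, (6) at order two gives $\mathbb E_P(L-1)^2\le\frac12q^2v^2e^v$. By Jensen's inequality, $L\ge e^{-vq(1-q)/2}\ge e^{-v/8}$ everywhere. On $[e^{-v/8},\infty)$, the second derivative of $y\mapsto y^{1-\alpha}$ is at most $2b\,e^{(\alpha+1)v/8}$. Expanding at $y=1$ and using $\mathbb E_PL=1$, we get

$$\mathbb E_PL^{1-\alpha}\le1+\tfrac12\,b\,q^2v^2e^{v+(\alpha+1)v/8}.$$

Finally, $D_\alpha(P\|Q)=(\alpha-1)^{-1}\log\mathbb E_PL^{1-\alpha}$, and $1+(\alpha+1)/8\le\alpha^2/2$ for $\alpha\ge2$. □

**Lemma 2.** *For all $\alpha>1$, $\rho_\alpha(q,\sigma)\ge\alpha q^2/(2\sigma^2)$.*

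*Proof.* Let $Q$ be the mixture and $P$ the Gaussian in the definition of $\rho_\alpha$, and let $L=dQ/dP$. Hölder's inequality gives

$$\mathbb E_Qe^{(\alpha-1)\lambda Y}\le(\mathbb E_PL^\alpha)^{1/\alpha}\,(\mathbb E_Pe^{\alpha\lambda Y})^{(\alpha-1)/\alpha}.$$

By Jensen's inequality over the inclusion bit, the logarithm of the left side is at least $(\alpha-1)\lambda q+(\alpha-1)^2\lambda^2\sigma^2/2$. Also $\log\mathbb E_Pe^{\alpha\lambda Y}=\alpha^2\lambda^2\sigma^2/2$. Rearranging gives $\rho_\alpha\ge\alpha\lambda q-\alpha\lambda^2\sigma^2/2$. Take $\lambda=q/\sigma^2$. □

### A.2 PROOFS OF THEOREM 1 AND ITS COROLLARY

*Proof of Theorem 1.*

*Step 0: all copies compute one function.* By (H1), each number $w$ belongs to at most one request. It therefore determines the ticket and all its ancestors. By (H3), every copy of the plane computes the same value $Y_{w,j}(u)$. By (H2), crashing, restoring and cloning give the host nothing beyond oracle access to (3) on accepted tickets. This also proves the second sentence of (a).

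*Step 1: the honest trainer sees DP-SGD.* For notation, add independent standard Gaussian vectors $\xi_{W+1,j}$. Define running vectors $R_2,\dots,R_k$, initially equal to $Z_2,\dots,Z_k$. Immediately after position $j\ge2$ of window $w$ is answered at query $u$, update

$$R_j\leftarrow(I-A_u^\top A_u)R_j+A_u^\top\xi_{w+1,j}.$$

The trainer declares $u$ truthfully in ticket $w+1$. By (2), we therefore have $R_j=Z_{w,j}$ at the moment when position $j$ of window $w$ is answered.

Let the *past* consist of the trainer's coins and, for each completed step, its batch and its two noise vectors $A_uZ_{w,j}$ and $A_u\zeta_{w,j}$. We prove the following invariant by induction on the steps:

> Given the past, the vectors $R_2,\dots,R_k$ and all the variables $B,\xi,\zeta$ not yet used are independent and have their initial laws.

It holds at the start. The next query $u$ is determined by the past.

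At position 1, (1) gives $A_uZ_{w,1}=\xi_{w,1}$. The step reads only unused variables and leaves every $R_j$ unchanged, so the invariant is preserved.

At position $j\ge2$, (1) shows that $\Pi=A_u^\top A_u$ is an orthogonal projection with $A_u(I-\Pi)=0$. Given the past, $A_uR_j$ is therefore standard Gaussian in $\mathbb R^d$ and independent of $(I-\Pi)R_j$. The updated $R_j$ is a function of $(I-\Pi)R_j$ and the unused vector $\xi_{w+1,j}$. It is centred Gaussian with covariance $(I-\Pi)+\Pi=I$. It is independent of everything this step adds to the past, of the other running vectors, and of the remaining unused variables. The invariant is again preserved.

In both cases, given the past, the batch is Poisson and the two noise vectors are standard Gaussian, and all three are independent. Since $\sigma_1^2+\sigma_2^2=\sigma^2$, the answer has the oracle's conditional law. This proves (a).

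*Step 2: a curator that is never rewound.* Now let the host be arbitrary, and put $f=\sum_{x\in D}h_x$. Consider a curator that first releases

$$F_j=qf+\sigma_1Z_j\qquad(2\le j\le k).$$

When the counter issues ticket $w$ with request $(p;\bar u_1,\dots,\bar u_k)$, the curator releases

$$N_{w,j}=qA_{\bar u_j}f+\sigma_1\xi_{w,j}\qquad(\text{only }j=1\text{ if }w=1;\ \text{all }j\le k\text{ if }w\ge2),$$

$$G_{w,j}=\sum_{x\in D}\big(\mathbf 1[x\in B_{w,j}]-q\big)h_x+\sigma_2\zeta_{w,j}\qquad(1\le j\le k).$$

If the host stops early, we complete the sequence with dummy requests.

*Step 3: the host's view is post-processing.* For an accepted ticket $w$ and $j\ge2$, define $F_{w,j}=qf+\sigma_1Z_{w,j}$. If $p=0$, this equals $F_j$. Otherwise $w>p\ge1$, so $N_{w,j}$ has been released, and (2) gives

$$F_{w,j}=F_{p,j}+A_{\bar u_j}^\top\big(N_{w,j}-A_{\bar u_j}F_{p,j}\big). \tag{7}$$

To check (7), note that the two terms $qA_{\bar u_j}f$ in the bracket cancel, leaving $\sigma_1(\xi_{w,j}-A_{\bar u_j}Z_{p,j})$.

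By induction on $w$, each $F_{w,j}$ is a function of the requests and releases up to ticket $w$. Using $A_uh_x=g_x(u)$, equation (3) becomes

$$Y_{w,1}(\bar u_1)=N_{w,1}+A_{\bar u_1}G_{w,1},\qquad Y_{w,j}(u)=A_u(F_{w,j}+G_{w,j})\quad(j\ge2).$$

So a simulator without access to $D$ can run the host and the counter, and answer every call exactly from the releases made so far. Each request is a function of earlier releases and the simulator's coins. Each release uses random variables that no earlier release used. The composition results of Section 2 therefore apply to the curator.

*Step 4: the Gaussian releases.* There are $k-1$ releases $F_j$, each of sensitivity at most $q\Gamma$. There are $T-(k-1)$ releases $N_{w,j}$. Each has sensitivity at most $q$, because $\|A_uh_x\|=\|g_x(u)\|\le1$. The squared sensitivities thus sum to at most

$$q^2\big[(k-1)\Gamma^2+T-(k-1)\big]=q^2T_\Gamma,$$

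and the noise scale is $\sigma_1$.

If $q=1$ and $s=0$, every $G_{w,j}$ is zero and $\sigma_1=\sigma$, which proves (b). In general, the order-$\alpha$ bounds of these releases sum to at most $\alpha q^2T_\Gamma/(2\sigma_1^2)=\alpha\mu^2/(2(1-s))$.

*Step 5: the centred releases.* Let $s>0$, and let $x$ be the record in which the datasets differ. The other records contribute to $G_{w,j}$ an independent summand with the same law under both datasets. Adding that summand is post-processing. It therefore suffices to compare $\sigma_2\zeta$ with $Jh_x+\sigma_2\zeta$, where $J$ is as in Lemma 1.

Take $P$ and $Q$ from that lemma with $v=\Gamma^2/\sigma_2^2$, and apply the random map

$$z\ \longmapsto\ \frac{\sigma_2}{\Gamma}\,z\,h_x+\mathcal N\Big(0,\ \sigma_2^2\big(I-h_xh_x^\top/\Gamma^2\big)\Big).$$

The covariance is positive semidefinite because $\|h_x\|\le\Gamma$. The map sends $P$ to the law of $\sigma_2\zeta$ and $Q$ to the law of $Jh_x+\sigma_2\zeta$. By Lemma 1, each of the $T$ releases $G_{w,j}$ costs at most $\frac\alpha4q^2v^2e^{\alpha^2v/2}$ in either direction. Adding the bound of Step 4 proves (4).

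*Step 6: the choice of $s$.* Let $s^3=\Gamma^4/\sigma^2$ with $\sigma\ge3\Gamma^2$. Then $s<1/2$, $\sigma^2v^2=s$ and $v=s^2/\Gamma^2$. For $\alpha\le\Gamma/s$ we have $\alpha^2v\le1$. Since $T\le T_\Gamma$, the right side of (4) is at most

$$\frac{\alpha\mu^2}{2}\Big(\frac1{1-s}+\frac{\sqrt e}{2}\,s\Big)\le\frac{\alpha\mu^2}{2}\,(1+3s).$$

Lemma 2 gives the second inequality of (5). □

*Proof of Corollary 1.* Replacing $(q,\sigma)$ by $(mq,m\sigma)$ leaves $\mu$ unchanged. By Theorem 1(a), a rescaled honest answer at $u$ has conditional mean $q\sum_{x\in D}g_x(u)$ and conditional covariance

$$\sigma^2I+\frac{q(1-mq)}{m}\sum_{x\in D}g_x(u)g_x(u)^\top .$$

Since $m\ge1$, this is at most the covariance at $m=1$ in the semidefinite order.

If $mq=1$, the privacy bound follows from Theorem 1(b) and Lemma 2. Otherwise $m\sigma\ge\Gamma^2\max\{\alpha,3/\eta\}^{3/2}\ge3\Gamma^2$. Then $s\le\eta/3$ and $\alpha\le1/s\le\Gamma/s$. Theorem 1(c) bounds the divergence by $(1+\eta)\alpha\mu^2/2$, and Lemma 2 at the original $(q,\sigma)$ completes the proof. □

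### A.3 PROOF OF THEOREM 2

Call a query prefix $(u_1,\dots,u_t)$ *$\ell$-free* if $t+\ell\le T$ and, for every $u\in\mathcal U$, following it with $\ell$ repetitions of $u$ causes no contact in those $\ell$ steps.

**Lemma 3 (a free stretch yields a factorisation).** *If an exact protocol has an $\ell$-free prefix $(u_1,\dots,u_t)$ with $\ell\ge1$, then some host satisfies*

$$\max_x\chi^2\big(\mathrm{view}(\{x\})\,\|\,\mathrm{view}(\emptyset)\big)\ge\frac{q^2}{\sigma^2}\Big(\ell\,\Gamma^2+\min_x\sum_{i\le t}\|g_x(u_i)\|^2\Big).$$

*Proof.* The host runs the prefix and receives $Y_1,\dots,Y_t$. It then makes one copy of the machine for each $u\in\mathcal U$, and asks that copy the query $u$ a total of $\ell$ times. Let $S(u)$ be the sum of that copy's $\ell$ answers, divided by $\sigma\sqrt\ell$.

Let $P$ and $Q_x$ be the laws of the view on $\emptyset$ and on $\{x\}$. We may assume that every $\chi^2(Q_x\|P)$ is finite. Then $\Lambda_x=dQ_x/dP-1$ lies in $L^2(P)$, and its squared norm is $\chi^2(Q_x\|P)$.

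Apply exactness to the prefix together with one copy at a time. Under $P$, the answers along such a path are independent $\mathcal N(0,\sigma^2I_d)$ vectors. Therefore, in $L^2(P)$:

- The coordinates of $Y_1/\sigma,\dots,Y_t/\sigma$ are centred and orthonormal. Call their span $V$.
- For each fixed $u$, the coordinates of $S(u)$ are centred, orthonormal and orthogonal to $V$.

Exactness on $\{x\}$ gives

$$\mathbb E_P[\Lambda_xY_i/\sigma]=\frac q\sigma\,g_x(u_i),\qquad \mathbb E_P[\Lambda_xS(u)]=\frac{q\sqrt\ell}{\sigma}\,g_x(u). \tag{8}$$

Let $H'$ be the span of the coordinates of all the $S(u)$, so that $H'\perp V$. Write $\Pi_{H'}$ and $\Pi_V$ for the orthogonal projections. Define

$$A'_uh=\mathbb E_P[h\,S(u)]\quad(h\in H'),\qquad h'_x=\frac{\sigma}{q\sqrt\ell}\,\Pi_{H'}\Lambda_x .$$

Bessel's inequality gives $\|A'_u\|_{\rm op}\le1$, and (8) gives $A'_uh'_x=g_x(u)$. This is a factorisation of $g$, so some $x$ has $\|h'_x\|\ge\Gamma$. For that $x$, orthogonality and the first identity in (8) give

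$$\|\Lambda_x\|^2\ge\|\Pi_{H'}\Lambda_x\|^2+\|\Pi_V\Lambda_x\|^2\ge\frac{q^2}{\sigma^2}\Big(\ell\,\Gamma^2+\sum_{i\le t}\|g_x(u_i)\|^2\Big).\qquad\square$$

*Proof of Theorem 2.*

*Step 1: the cost without cloning.* Choose $x$ and $u$ with $\|g_x(u)\|=1$, and ask $u$ at all $T$ steps. As in (8), projecting $\Lambda_x$ onto the coordinates of the normalised answers gives $\chi^2\ge q^2T/\sigma^2$.

*Step 2: part (a).* Put $\ell=\lfloor T/(W+1)\rfloor$. If $\ell=0$, Step 1 proves the displayed bound, so assume $\ell\ge1$.

Suppose that no prefix is $\ell$-free. Starting from the empty prefix, we can then append $W+1$ blocks in turn, each consisting of $\ell$ equal queries and containing a contact. The resulting sequence has length at most $T$ and at least $W+1$ steps with a contact. This is a contradiction. Hence an $\ell$-free prefix exists, and Lemma 3 gives $\chi^2\ge q^2\ell\Gamma^2/\sigma^2$. Together with Step 1, this proves the displayed bound.

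If $T=Wk$, then $\ell\ge\lfloor k/2\rfloor\ge(k-1)/2$. Therefore $T_\Gamma\le T+2\ell\Gamma^2\le3\max\{T,\ell\Gamma^2\}$.

*Step 3: part (b).* For $k=1$, use Step 1. For $k\ge2$, the prefix made of $T-k+1$ repetitions of a saturating query is $(k-1)$-free. Lemma 3 gives

$$\chi^2\ge\frac{q^2}{\sigma^2}\big((k-1)\Gamma^2+T-k+1\big)=\mu^2.\qquad\square$$

### A.4 PROOF OF PROPOSITION 1

*(a)* Let $\phi(u)\in\mathbb R^r$ list the values at $u$ of a basis of the function space. These vectors span $\mathbb R^r$. The theorem of Kiefer & Wolfowitz (1960) gives a probability vector $\pi$ on $\mathcal U$ such that $M=\sum_u\pi_u\phi(u)\phi(u)^\top$ is invertible and $\phi(u)^\top M^{-1}\phi(u)\le r$ for all $u$.

Put $\psi(u)=M^{-1/2}\phi(u)$, and write $g_x(u)=\Theta_x\psi(u)$ with $\Theta_x\in\mathbb R^{d\times r}$. Since $\sum_u\pi_u\psi(u)\psi(u)^\top=I$,

$$\|\Theta_x\|_F^2=\sum_u\pi_u\|g_x(u)\|^2\le1 .$$

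Take $H=\mathbb R^{d\times r}$ with the Frobenius norm, $h_x=\sqrt r\,\Theta_x$ and $A_u\Theta=\Theta\psi(u)/\sqrt r$. Then $\|A_u\|_{\rm op}\le1$, because $\|\psi(u)\|^2\le r$.

*(b)* Discard the indices with $c_i=0$, and assume that $S=\sum_ic_iR^i$ is finite. Put $\pi_i=c_iR^i/S$ and $H=\bigoplus_i(\mathbb R^d)^{\otimes(i+1)}$. Define

$$h_x=\frac SC\Big(\sqrt{\pi_i}\,\frac{c_{x,i}}{c_i}\,a_x^{\otimes(i+1)}\Big)_i,\qquad A_uh=\sum_i\sqrt{\pi_i}\;h^{(i)}\big[(u/R)^{\otimes i}\big],$$

where the bracket contracts the last $i$ indices of the component $h^{(i)}$. Then $\|h_x\|\le S/C$, and substitution gives $A_uh_x=g_x(u)$. By the Cauchy–Schwarz inequality, $\|A_uh\|\le\sum_i\sqrt{\pi_i}\,\|h^{(i)}\|\le\|h\|$.

*(c)* We already know that $\Gamma^2\le|\mathcal U|=r$. In any factorisation, identify $A_u$ with a vector of norm at most 1. Then $\langle h_x,\sum_ux_uA_u\rangle=r$ for every $x$. For uniformly random $x$,

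$$\mathbb E\,\Big\|\sum_ux_uA_u\Big\|^2=\sum_u\|A_u\|^2\le r .$$

So some $x$ has $\|\sum_ux_uA_u\|\le\sqrt r$. For that $x$, the Cauchy–Schwarz inequality gives $\|h_x\|\ge\sqrt r$. □
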